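# Short Proofs of the Sample Complexity Bounds for Good Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In good arm identification, an agent reports one by one the arms of a bandit whose means reach a threshold. The main result of Kano et al. (2019) is a pair of nearly matching bounds on the expected time of the $\lambda$-th report: a lower bound for all algorithms and an upper bound for their algorithm HDoC. We give short, self-contained proofs of both, with the original constants. For the lower bound, a weighted sum replaces the linear program and its dual. For the upper bound, we view HDoC as a schedule for $K$ sequential tests whose lengths do not depend on the schedule. The proof is then one count along each sample path, followed by Hoeffding's inequality. It also removes from the original bound a term that can be nearly quadratic in $K$.

## 1 Introduction

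In a stochastic multi-armed bandit, an agent learns about $K$ unknown reward distributions by drawing from one of them in each round. The agent may want to collect a large total reward (Auer et al., 2002), to find the arm with the largest mean (Kaufmann et al., 2016), or to classify every arm against a threshold (Locatelli et al., 2016).

Kano et al. (2019) introduced *good arm identification* (GAI), in which each arm above the threshold should be reported early, without waiting for the other arms to be classified. They showed that $\lambda$ reports at error rate $\delta$ need $\Omega(\lambda\log\frac1\delta)$ samples. They also showed that HDoC needs only $O(\lambda\log\frac1\delta+(K-\lambda)\log\log\frac1\delta)$. Both bounds are explicit and hold at finite $\delta$. The lower bound was proved by turning change-of-measure inequalities into a linear program and evaluating its dual. The upper bound was proved through five lemmas, in addition to the lemma on the error probability.

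Later work has mostly changed the algorithm or the problem. Tabata et al. (2020) study whether some arm exceeds a threshold, and Tsai et al. (2024) sharpen the confidence intervals of HDoC. Cho et al. (2025) obtain asymptotic optimality with a different test. Jiang et al. (2025) allow several thresholds, with a remainder cubic in $K$. For a single report, Li and Cheung (2026) obtain nearly tight bounds, with a lower bound again based on duality. We know of no shorter proof of the two original bounds for general $\lambda$.

This paper makes two contributions. First, we prove the lower bound without an optimization problem, from the fact that any $\lambda$ distinct arms weigh at least as much as the $\lambda$ lightest. Second, we shorten and strengthen the upper bound. One inequality between the stopping time and the lengths of the individual tests handles the stopping time, the very late rounds and the runs in which a good arm is discarded. Section 3.3 says which ingredients are inherited. Theorems 1–3 are numbered as in the arXiv version of Kano et al. (2019), to which all our comparisons refer.

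## 2 Good Arm Identification

We recall the problem and then state the lower bound. Table 1 collects the notation.

### 2.1 Problem Formulation

Fix a threshold $\xi\in(0,1)$ and an error rate $\delta\in(0,1)$. Arm $i\in[K]=\{1,\dots,K\}$ gives independent Bernoulli rewards with mean $\mu_i$, and it is *good* if $\mu_i\ge\xi$. For the analysis we order the arms so that $\mu_1\ge\dots\ge\mu_K$, and the good arms are $1,\dots,m$.

The agent pulls one arm per round and may randomize. It outputs distinct arms $\hat a_1,\dots,\hat a_{\hat m}$ at rounds $\tau_1\le\dots\le\tau_{\hat m}$ and stops at round $\tau_{\rm stop}$. If it makes fewer than $\lambda$ outputs, then $\tau_\lambda$ means $\tau_{\rm stop}$.

**Definition 1** (Kano et al., 2019). An algorithm is *$(\lambda,\delta)$-PAC* if the following hold on every instance.

- If $m\ge\lambda$, then with probability at least $1-\delta$ we have $\hat m\ge\lambda$ and all of $\hat a_1,\dots,\hat a_\lambda$ are good.
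- If $m<\lambda$, then $\mathbb P[\hat m\ge\lambda]\le\delta$.

**Table 1: Notation List**

| Symbol | Meaning |
|---|---|
| $N_i(t)$ | Number of pulls of arm $i$ in rounds $1,\dots,t$ |
| $\hat\mu_{i,n}$ | Average of the first $n$ rewards of arm $i$ |
| $\Delta_i$ | $\lvert\mu_i-\xi\rvert$ |
| $\Delta_{i,j}$ | $\mu_i-\mu_j$ |
| $d(x,y)$ | $x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, with $0\log0=0$ |
| $c_n$ | $\sqrt{\log(4Kn^2/\delta)/(2n)}$ |

### 2.2 Lower Bound on the Sample Complexity

The following theorem is proved in Section 4.

**Theorem 1.** *Suppose that $\mu_\lambda>\xi$. For every $(\lambda,\delta)$-PAC algorithm and every $\theta>0$,*

$$
\mathbb E[\tau_\lambda]\ge\sum_{i=1}^{\lambda}\frac{1}{d(\mu_i,\xi)}\log\frac\theta\delta-\frac{\theta(m+\lambda)}{d(\mu_\lambda,\xi)}. \tag{1}
$$

*In particular, since $\lambda\le m$, the choice $\theta=1/2$ gives*

$$
\mathbb E[\tau_\lambda]\ge\sum_{i=1}^{\lambda}\frac{1}{d(\mu_i,\xi)}\log\frac1{2\delta}-\frac{m}{d(\mu_\lambda,\xi)}. \tag{2}
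$$

Inequality (2) is the original lower bound. It was stated for $m\ge\lambda$, that is, for $\mu_\lambda\ge\xi$, but its right-hand side is undefined when $\mu_\lambda=\xi$. The choice $\theta=\lambda/m$ in (1) makes the loss logarithmic rather than linear in $m$.

## 3 Algorithm

We describe HDoC, state its guarantees and compare our proofs with the original ones. Statements about HDoC assume $K\ge2$.

### 3.1 The HDoC Algorithm

**Algorithm 1: HDoC** (Kano et al., 2019)

1. Make all arms active, and use rounds $1,\dots,K$ to sample each of them.
2. For $t=K,K+1,\dots$, as long as some arm is active, do the following.
   - In round $t+1$, pull an active arm $i$ with the largest score
     $$\tilde\mu_i(t)=\hat\mu_{i,N_i(t)}+\sqrt{\frac{\log t}{2N_i(t)}},$$
     and let $n=N_i(t+1)$.
   - If $\hat\mu_{i,n}-c_n\ge\xi$, *output* $i$ and make it inactive.
   - If $\hat\mu_{i,n}+c_n<\xi$, *discard* $i$, that is, make it inactive without output.

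Since $c_1>1$, neither condition can hold after a single sample. Every active arm therefore has upper confidence bound at least $\xi$. The original rule, which stops when no active arm has this property, is thus the same as ours.

We draw an infinite reward sequence for each arm in advance, so that $\hat\mu_{i,n}$ is defined for all $n$. The *test length*

$$
L_i=\inf\{n\ge1:\ \hat\mu_{i,n}-c_n\ge\xi\ \text{ or }\ \hat\mu_{i,n}+c_n<\xi\}
$$

depends only on the sequence of arm $i$. That arm becomes inactive exactly at its $L_i$-th pull. The scores determine only the order of the pulls, and so

$$
\tau_\lambda\le\tau_{\rm stop}=\sum_{i=1}^K L_i. \tag{3}
$$

### 3.2 Upper Bound on the Sample Complexity

For completeness, Appendix A gives the usual union-bound proof that HDoC is correct.

**Theorem 2.** *If no mean equals $\xi$, then with probability at least $1-\delta$, HDoC stops after outputting exactly the good arms. On such instances it meets the conditions of Definition 1 for every $\lambda$.*

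The restriction is needed because the test of an arm with mean $\xi$ may never end. The next theorem is proved in Appendix B.

**Theorem 3.** *Let $\lambda\le m$ and $0<\epsilon<\min\{\min_i\Delta_i,\ \Delta_{\lambda,\lambda+1}/2\}$. Put*

$$
n_i=\frac1{(\Delta_i-\epsilon)^2}\log\left(\frac{4\sqrt{K/\delta}}{(\Delta_i-\epsilon)^2}\log\frac{5\sqrt{K/\delta}}{(\Delta_i-\epsilon)^2}\right),\qquad T=\sum_{i=1}^K n_i.
$$

*Then HDoC satisfies*

$$
\mathbb E[\tau_\lambda]\le\sum_{i\le\lambda}n_i+\sum_{i>\lambda}\left(\frac{\log T}{2(\Delta_{\lambda,i}-2\epsilon)^2}+\delta n_i\right)+\frac{K\left(5+\log\frac1{2\epsilon^2}\right)}{4\epsilon^2}, \tag{4}
$$

$$
\mathbb E[\tau_{\rm stop}]\le\sum_{i=1}^Kn_i+\frac K{2\epsilon^2}. \tag{5}
$$

The hypotheses and (5) are those of Kano et al. (2019). Their bound on $\mathbb E[\tau_\lambda]$ follows from (4) by increasing $T$ to $K\max_jn_j$ and adding the positive term

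$$
\frac{K^{2-\epsilon^2/(\min_i\Delta_i-\epsilon)^2}}{2\epsilon^2}. \tag{6}
$$

**Corollary 1.** *Let $\lambda\le m$ and $\lambda<K$. Suppose that $\Delta=\min\{\min_i\Delta_i,\ \Delta_{\lambda,\lambda+1}/2\}$ is positive. Then*

$$
\limsup_{\delta\to0}\frac{\mathbb E[\tau_\lambda]}{\log(1/\delta)}\le\sum_{i\le\lambda}\frac1{2\Delta_i^2},
$$

*and, for $\delta\le1/e$,*

$$
\mathbb E[\tau_\lambda]=O\left(\frac{\lambda\log\frac1\delta+(K-\lambda)\log\log\frac1\delta+K\log\frac K\Delta}{\Delta^2}\right).
$$

*Proof.* For fixed $\epsilon$, the ratio $n_i/\log\frac1\delta$ tends to $1/(2(\Delta_i-\epsilon)^2)$, and everything after the first sum in (4) is $o(\log\frac1\delta)$. Letting $\epsilon\downarrow0$ proves the first claim. For the second, take $\epsilon=\Delta/2$ in (4). Then $\Delta_{\lambda,i}-2\epsilon\ge\Delta$ for $i>\lambda$, while $n_i=O(\Delta^{-2}\log\frac K{\delta\Delta})$ and $\log T=O(\log\frac K\Delta+\log\log\frac1\delta)$. Finally, use $\delta\log\frac1\delta\le1$. ∎

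**Remark 1.** The hypothesis of Theorem 3 involves $\mu_{\lambda+1}$, so it presupposes $\lambda<K$ and forces $\epsilon<1/2$. The proof of (5) needs only $0<\epsilon<\min\{\min_i\Delta_i,1/2\}$. By (3), it also bounds $\mathbb E[\tau_K]$.

**Remark 2.** The proofs of Theorems 2 and 3 apply without change to arbitrary reward distributions on $[0,1]$.

### 3.3 Comparison with the Original Proofs

**Lower bound.** We keep the original alternatives, each of which moves one good arm below the threshold. We do not need the minimization over output probabilities, its linear reformulation or the dual program. Our weights $w_j$ coincide with the dual variables $\beta_j$ of Kano et al. (2019), but we use them on each successful run, before taking expectations. Lemma 1 is a special case of the Donsker–Varadhan inequality, proved here directly. It replaces Lemma 1 of Kaufmann et al. (2016); see also Garivier et al. (2019).

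**Upper bound.** We keep the numbers $n_i$ and the comparison of scores with $\mu_\lambda-\epsilon$. This comparison and the pre-drawn reward sequences are standard in regret analysis (Lattimore and Szepesvári, 2020, Section 4.6 and Chapter 8). Tabata et al. (2020) also bound a stopping time by a sum of test lengths.

The saving comes from using (3) in the form $\tau_{\rm stop}\le T+D$, where $D$ is the total amount by which the tests overrun the lengths $n_i$. This has two effects.

- The original Lemma 5 bounds the rounds after a fixed horizon by a pigeonhole argument and a tail estimate, which produce the term (6). Here at most $D$ rounds follow round $\lceil T\rceil$, so both the lemma and the term disappear.
- The second half of the original Lemma 6 treats a wrongly discarded arm through a further decomposition and independence between arms. Here the bound $T+D$ already suffices for those runs.

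In addition, a direct sum of tail probabilities replaces the Stieltjes integration by parts in the first half of that lemma, and leads to the same logarithmic series.

## 4 Proof of Theorem 1

We may assume that $\mathbb E[\tau_\lambda]<\infty$. Fix $\xi'\in(0,\xi)$ and put $G=\log(1+\theta/\delta)$. For $j\in[m]$, let

$$
d_j=d(\mu_j,\xi'),\qquad \mathcal E_j=\bigl\{\hat m\ge\lambda\ \text{ and }\ j\in\{\hat a_1,\dots,\hat a_\lambda\}\bigr\}.
$$

Note that $d_1\ge\dots\ge d_m>0$.

**Lemma 1.** *For each $j\in[m]$, we have $d_j\,\mathbb E[N_j(\tau_\lambda)]\ge G\,\mathbb P[\mathcal E_j]-\theta$.*

*Proof.* Let $\mathbb P'$ be the law obtained by changing $\mu_j$ to $\xi'$. Then $\mathbb P'[\mathcal E_j]\le\delta$, by the first condition of Definition 1 if $m>\lambda$ and by the second if $m=\lambda$.

Let $Z$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb P'$ for the history of pulls, rewards and outputs through round $\tau_\lambda$. This history determines $\mathcal E_j$. Under $\mathbb P$, each pull of $j$ adds to $Z$ a bounded term with conditional mean $d_j$, and nothing else contributes. Hence $\mathbb E[Z]=d_j\mathbb E[N_j(\tau_\lambda)]$.

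Every such history $h$ with $\mathbb P[h]>0$ satisfies $\mathbb P[h]e^{-Z(h)}=\mathbb P'[h]$. Summing over these histories shows that

$$
Y=e^{-Z}\left(1+\frac\theta\delta\mathbb 1[\mathcal E_j]\right)\quad\text{satisfies}\quad\mathbb E[Y]\le1+\frac\theta\delta\,\mathbb P'[\mathcal E_j]\le1+\theta.
$$

Since $\log Y\le Y-1$, we obtain $G\,\mathbb P[\mathcal E_j]-\mathbb E[Z]=\mathbb E[\log Y]\le\theta$. ∎

*Proof of Theorem 1.* Give arm $j\in[m]$ the weight $w_j=1/d_{\min\{j,\lambda\}}$. Then $w_jd_j\le1$ and $w_1\le\dots\le w_m=1/d_\lambda$. Any $\lambda$ distinct good arms therefore have total weight at least $H=\sum_{j\le\lambda}1/d_j$.

With probability at least $1-\delta$, the first $\lambda$ outputs exist and are distinct good arms. Thus $\sum_jw_j\mathbb P[\mathcal E_j]\ge(1-\delta)H$, and Lemma 1 gives

$$
\mathbb E[\tau_\lambda]\ge\sum_{j=1}^mw_jd_j\,\mathbb E[N_j(\tau_\lambda)]\ge(1-\delta)GH-\frac{\theta m}{d_\lambda}\ge H\log\frac\theta\delta-\frac{\theta(m+\lambda)}{d_\lambda}.
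$$

The last step uses $G\ge\log(\theta/\delta)$, $\delta G\le\theta$ and $H\le\lambda/d_\lambda$. Letting $\xi'\uparrow\xi$ yields (1). ∎

## 5 Conclusion

We have reproved the lower and upper bounds of Kano et al. (2019) with no loss in the constants. The lower bound is a weighted sum of one likelihood-ratio inequality. The upper bound follows from one count, once the lengths of the tests are separated from the order in which they are run. This separation also shows that the term (6) is unnecessary.

## Appendix A: Proof of Theorem 2

Both appendices use the inequality of Hoeffding (1963). For $x\ge0$ and either choice of sign,

$$
\mathbb P[\pm(\hat\mu_{i,n}-\mu_i)\ge x]\le e^{-2nx^2}. \tag{7}
$$

*Proof of Theorem 2.* Let $F_i$ be the event that the test of arm $i$ ends with the wrong decision. This requires, for some $n$, a deviation of at least $c_n$, downward for a good arm and upward otherwise. By (7),

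$$
\mathbb P[F_i]\le\sum_{n\ge1}\frac\delta{4Kn^2}\le\frac\delta K. \tag{8}
$$

Each $L_i$ is almost surely finite, because $c_n\to0$ and $\hat\mu_{i,n}\to\mu_i\ne\xi$. Hence, with probability at least $1-\delta$, all tests end with the right decision. ∎

## Appendix B: Proof of Theorem 3

Put $\gamma=2\epsilon^2<1/2$ and $F=\bigcup_{j\le\lambda}F_j$. For $i>\lambda$, let

$$
\ell_i=\frac{\log T}{2(\Delta_{\lambda,i}-2\epsilon)^2}.
$$

For each arm we define three quantities that depend only on its reward sequence:

$$
\begin{aligned}
D_i&=\max\{L_i-n_i,\,0\},\\
B_i&=\#\{n\ge1:\ \hat\mu_{i,n}>\mu_i+\epsilon\},\\
U_i&=\#\Bigl\{t\ge2:\ \hat\mu_{i,n}+\sqrt{\tfrac{\log t}{2n}}<\mu_i-\epsilon\ \text{ for some }n\ge1\Bigr\}.
\end{aligned}
$$

They measure the overrun of the test, how often the average is too high, and how often the score can be too low. With $D=\sum_iD_i$, equation (3) gives

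$$
\tau_\lambda\le\tau_{\rm stop}\le T+D. \tag{9}
$$

**Lemma 2.** *On every sample path,*

$$
\tau_\lambda\le D+\sum_{j\le\lambda}(n_j+D_j+U_j)+\sum_{i>\lambda}\bigl(1+\ell_i+B_i+n_i\mathbb 1[F]\bigr).
$$

*Proof.* On $F$, the right-hand side is at least $T+D$, so (9) applies. Suppose that $F$ fails, and let $s=\min\{\tau_\lambda,\lceil T\rceil\}$. By (9) we have $\tau_\lambda\le s+D$, so it suffices to count the first $s$ rounds.

An arm $j\le\lambda$ is pulled at most $L_j\le n_j+D_j$ times, and each arm $i>\lambda$ has one initial pull. Every other round has the form $t+1\le s$ with $t\ge K\ge2$, and pulls an arm $i>\lambda$ that already has $n=N_i(t)\ge1$ samples. Distinct rounds give distinct pairs $(i,n)$.

Since $t<\tau_\lambda$, fewer than $\lambda$ arms have been output by the end of round $t$. No arm in $[\lambda]$ has been discarded, so some $j\le\lambda$ is still active. Unless $t$ is counted by $U_j$ or $n$ is counted by $B_i$, we have

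$$
\mu_\lambda-\epsilon\le\mu_j-\epsilon\le\tilde\mu_j(t)\le\tilde\mu_i(t)\le\mu_i+\epsilon+\sqrt{\frac{\log T}{2n}},
$$

where the last step uses $t\le\lceil T\rceil-1<T$. As $\Delta_{\lambda,i}>2\epsilon$, this forces $n\le\ell_i$. These other rounds therefore number at most $\sum_{j\le\lambda}U_j+\sum_{i>\lambda}(B_i+\ell_i)$. ∎

**Lemma 3.** *For every arm $i$,*

$$
\mathbb E[B_i]\le\frac1\gamma,\qquad\mathbb E[U_i]\le\frac{\log(1+1/\gamma)}{2\gamma},\qquad\mathbb E[D_i]\le\frac1\gamma.
$$

*Proof.* By (7), $\mathbb E[B_i]\le\sum_{n\ge1}e^{-\gamma n}\le1/\gamma$.

For $U_i$, apply (7) to each pair $(n,t)$. Bound the sum over $t$, whose terms decrease, by an integral, and substitute $t=e^{u^2}$:

$$
\mathbb E[U_i]\le\sum_{n\ge1}\int_1^\infty e^{-(\sqrt{\gamma n}+\sqrt{\log t})^2}\,dt
=\sum_{n\ge1}e^{-\gamma n}\int_0^\infty2u\,e^{-2u\sqrt{\gamma n}}\,du
=\sum_{n\ge1}\frac{e^{-\gamma n}}{2\gamma n}.
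$$

The last series equals $\frac1{2\gamma}\log\bigl(1+\frac1{e^\gamma-1}\bigr)$, and $e^\gamma-1\ge\gamma$.

For $D_i$, we first check that $c_n\le\Delta_i-\epsilon$ whenever $n\ge n_i$. Write

$$
g=(\Delta_i-\epsilon)^2,\qquad b=\frac{\sqrt{K/\delta}}g>\sqrt2,\qquad y=\log(5b)>\frac32.
$$

With $x=gn$, the inequality $c_n^2\le g$ is equivalent to $e^x/x\ge2b$. The value $x_0=gn_i=\log(4by)$ satisfies $2<x_0\le y+\log y\le2y$. Since $e^x/x$ increases for $x\ge1$, every $x\ge x_0$ has $e^x/x\ge4by/x_0\ge2b$, as required. We also see that $n_i>2$.

Thus, for an integer $n\ge n_i$, the event $L_i>n$ requires $\hat\mu_{i,n}$ to deviate from $\mu_i$ by at least $\epsilon$ in the direction of $\xi$. Since $D_i\le1+\sum_{n\ge\lceil n_i\rceil}\mathbb 1[L_i>n]$, inequality (7) gives

$$
\mathbb E[D_i]\le1+\sum_{n\ge3}e^{-\gamma n}\le1+\frac{e^{-2\gamma}}\gamma\le\frac1\gamma.
$$

The last step uses $e^{-2\gamma}\le1/(1+2\gamma)\le1-\gamma$ for $\gamma\le1/2$. ∎

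*Proof of Theorem 3.* Taking expectations in (9) gives (5). By (8), $\mathbb P[F]\le\delta$. Lemmas 2 and 3 then give

$$
\mathbb E[\tau_\lambda]\le\sum_{j\le\lambda}\left(n_j+\frac{4+\log(1+1/\gamma)}{2\gamma}\right)+\sum_{i>\lambda}\left(\ell_i+\delta n_i+\frac{4+2\gamma}{2\gamma}\right).
$$

Since $\gamma<1/2$, both numerators are at most $5+\log(1/\gamma)$. As $2\gamma=4\epsilon^2$, this proves (4). ∎

**Remark 3.** Theorem 3 also holds if the score for round $t+1$ uses $\log(t+1)$ in place of $\log t$. In Lemma 2, take $s=\min\{\tau_\lambda,\lfloor T\rfloor\}$ and ask whether $t+1$ is counted by $U_j$. This costs one more round. The final comparison above absorbs it, since it leaves a margin of at least $1/2$ for each of the $K\ge2$ arms.
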